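# A Short Proof of the LAPD Gap Theorem for Multi-Manifold Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** The largest angle path distance (LAPD) of Chen, Little, and Narayan compares two simplices by the sharpest turn needed to travel between them. Their main theorem states that, after denoising, this distance separates two intersecting linear manifolds with high probability. We give a short, elementary proof, based on the volume of a slab and a single union bound. It covers noiseless and noisy data, every dimension, and both weight constructions at once. The constants do not depend on the ambient dimension, and no volume growth assumption is needed.

**Keywords:** multi-manifold clustering, path distances, principal angles, denoising

## 1. Introduction

High-dimensional data often lie near several low-dimensional sets, and multi-manifold clustering asks which set each observation came from. The problem is hardest where the sets intersect, since nearby points may then carry different labels.

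Several methods resolve intersections by using directions as well as distances. Arias-Castro et al. (2017) compare local principal components. García Trillos et al. (2023) study annular graphs with angle constraints, and Chen and Li (2026) sharpen the spectral analysis of these graphs. For clusters separated by low-density regions, Little et al. (2020) analyze the infinity path distance together with nearest neighbor denoising. Chen, Little, and Narayan (2025), henceforth CLN, apply such a distance to a graph of simplices weighted by dihedral angles. Their "LAPD gap" theorem is the subject of this article.

The only earlier proof we know is that of CLN, which has three parts.

1. The within-manifold bound comes from an extremal problem for two adjacent simplices. It is solved for regular simplices in dimensions one and two, with numerical evidence for other shapes.
2. The probability of a single link is bounded using determinant formulas, compactness, and a Taylor expansion. This is done for noiseless data, and the extension to noise is informal.
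3. Paths are localized near the intersection and counted after a Chernoff bound.

We replace the first part by a volume comparison and the second by Fubini's theorem. The third becomes one union bound, with no localization or concentration inequality. This bound also covers paths that return to earlier vertices, whereas the count in CLN treats every step as bringing a new sample point.

The plan of excluding long chains of tilted simplices is due to CLN, following the chain counting of Little et al. (2020). Theorem 1 is a version of the classical angle bound for well-shaped simplices (Whitney, 1957). Our selection of a subsequence of a connected family is in the spirit of the component bounds of Beck (1991) and Alon (1991). No result from these works is used as an input.

Section 2 fixes the model and outlines the argument, and Section 3 recalls the construction of LAPD. Section 4 states the two supporting bounds and deduces the gap theorem. Section 5 concludes. Appendices A and B prove the supporting bounds. Appendix C, which is not needed for the proof, discusses the number of neighbors.

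## 2. Problem Setup and Proof Overview

We work in the model of CLN, with the origin placed on the intersection.

**Assumption 1 (Linear manifolds).** For $j=1,2$, $\mathcal M_j$ is a compact $d$-dimensional manifold contained in a $d$-dimensional subspace $L_j\subset\mathbb R^D$. The two subspaces meet in dimension $d-1$, at an angle $\Theta\in(0,\pi/2]$.

Write $\mathcal M=\mathcal M_1\cup\mathcal M_2$ and $v=\min_j\operatorname{vol}_d(\mathcal M_j)>0$. Let $T_\tau(\cdot)$ denote the closed $\tau$-neighborhood of a set.

**Assumption 2 (Uniform sampling).** The points of $X=\{x_1,\dots,x_n\}$ are independent, with the uniform distribution $\mu$ on $T_\tau(\mathcal M)$. When $\tau=0$, $\mu$ is normalized $d$-volume on $\mathcal M$.

We compare $d$-dimensional subspaces by their largest principal angle,
$$
\angle(U,U')=\max_{u\in U,\ \|u\|=1}\ \min_{u'\in U',\ \|u'\|=1}\arccos\langle u,u'\rangle .
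$$
It inherits the triangle inequality from the unit sphere, and it satisfies
$$
\sin\angle(U,U')=\max_{u\in U,\ \|u\|=1}\operatorname{dist}(u,U'). \tag{1}
$$
If $Q,Q'$ are orthonormal bases of $U,U'$, then $\cos\angle(U,U')$ is the least singular value of $Q^\top Q'$. Hence the angle is symmetric. If $U$ and $U'$ share a $(d-1)$-dimensional subspace $F$, extending a basis of $F$ makes $Q^\top Q'$ diagonal. The angle is then the one between the lines $U\cap F^\perp$ and $U'\cap F^\perp$. In particular, $\angle(L_1,L_2)=\Theta$.

The proof shows that every simplex surviving denoising is nearly parallel to $L_1$ or to $L_2$. Any other survivor would start a long walk of simplices tilted away from both subspaces. Along this walk we select about $\log n$ simplices. Each has a new vertex lying in a thin slab around the previous one, and such a sequence is unlikely.

## 3. Methodology

This section recalls the construction of CLN.

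### 3.1 Construction of Simplices

The construction has a scale $e>0$, shape parameters $q,r_0\in(0,1)$, and a number of neighbors $B\ge1$. The *annular neighbors* of $x\in X$ are the $B$ sample points nearest to $x$ among those at distance at least $e$, or all of these if there are fewer. Ties are broken by index. Let $V_0$ be the volume of the regular $d$-simplex with unit edges.

The set $S$ of valid simplices is obtained by joining each point to $d$ of its annular neighbors and filtering by size and shape. We use only the following properties.

**Assumption 3 (Valid simplices).** Each $\Delta\in S$ consists of a sample point, its *center*, and $d$ annular neighbors of that point. Its edge lengths lie in $[e,e/q]$, and $\operatorname{vol}_d(\Delta)\ge r_0V_0e^d$.

We fix one center for each simplex. A point is then the center of at most $B^d$ simplices. We write $U_\Delta$ for the span of the edge vectors of $\Delta$, and abbreviate it to $\Delta$ inside $\angle(\cdot,\cdot)$.

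### 3.2 Weighted Graph and LAPD

Two simplices are adjacent if they share $d$ vertices. Their dihedral angle $\theta\in[0,\pi]$ is the angle between their altitudes over the shared face. There are two versions of the graph $\mathcal G_S$:

- The *one-sided* version joins adjacent simplices when $\theta\ge\pi/2$, with weight $\pi-\theta$.
- The *two-sided* version joins all adjacent simplices, with weight $\min\{\theta,\pi-\theta\}$.

By Section 2, in either version the weight of every edge is
$$
W(\Delta,\Delta')=\angle(\Delta,\Delta'). \tag{2}
$$
The LAPD between two simplices is the minimum, over paths joining them, of the largest weight on the path. It is infinite if there is no such path.

### 3.3 Denoising

Given $\kappa,\eta>0$, a simplex *survives* if at least $\kappa$ simplices, itself included, are within LAPD $\eta$ of it. Equivalently, its component under edges of weight at most $\eta$ has at least $\kappa$ members. Let $\mathcal G_{\rm dns}$ be the subgraph induced by the survivors.

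A simplex is *pure for* $\mathcal M_j$ if, for each of its vertices, the nearest point of $\mathcal M$ lies on $\mathcal M_j$. Its vertices are then within $\tau$ of $L_j$. Let $S_j$ be the set of survivors that are pure for $\mathcal M_j$. With distances recomputed in $\mathcal G_{\rm dns}$, define
$$
\mathrm{wLAPD}=\max_{j}\max_{\Delta,\Delta'\in S_j}\mathrm{LAPD}(\Delta,\Delta'),\qquad
\mathrm{bLAPD}=\min_{\Delta\in S_1,\ \Delta'\in S_2}\mathrm{LAPD}(\Delta,\Delta').
$$
An empty maximum is $0$ and an empty minimum is $\infty$.

## 4. Main Results

Throughout this section Assumptions 1–3 hold, $n\ge2$, and either version of the weights may be used. We begin with a deterministic bound for pure simplices.

**Theorem 1 (wLAPD upper bound).** *Let $C_0=\pi/\big((d-1)!\,r_0V_0q^{d-1}\big)$. Every $\Delta\in S$ that is pure for $\mathcal M_j$ satisfies $\angle(\Delta,L_j)\le C_0\tau/e$. If $S_1$ and $S_2$ each induce a connected subgraph, then $\mathrm{wLAPD}\le2C_0\tau/e$.*

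**Proof.** See Appendix A. ∎

The next result describes the effect of denoising. It is the only probabilistic step.

**Theorem 2 (Alignment after denoising).** *There are constants $c,C>0$, depending only on $d,q,B,v$, with the following property. If*
$$
ne^d\ge\log n,\qquad \kappa\ge C\log n,\qquad \eta\le\frac{c\,\Theta}{ne^d}, \tag{3}
$$
*then with probability at least $1-n^{-(d+1)}$ every surviving simplex is within angle $\Theta/8$ of $L_1$ or of $L_2$.*

**Proof.** See Appendix B. ∎

The gap theorem now follows from the triangle inequality.

**Theorem 3 (LAPD gap).** *Assume (3) and $e\ge8C_0\tau/\Theta$. With probability at least $1-n^{-(d+1)}$, all of the following hold.*

1. $\mathrm{bLAPD}\ge\frac34\Theta$.
2. *If $\mathcal G_{\rm dns}$ is connected, then* $\mathrm{wLAPD}\le\frac54\Theta\le\frac53\,\mathrm{bLAPD}$.
3. *If $S_1$ and $S_2$ each induce a connected subgraph, then* $\mathrm{wLAPD}\le2C_0\tau/e\le\frac13\,\mathrm{bLAPD}$.

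**Proof.** On the event of Theorem 2, the survivors split into two classes according to whether they are within $\Theta/8$ of $L_1$ or of $L_2$. By (2), an edge inside a class has weight at most $\Theta/4$. An edge between the classes has weight in $[3\Theta/4,5\Theta/4]$.

By Theorem 1, $S_j$ lies in class $j$. Every path from $S_1$ to $S_2$ therefore uses an edge between the classes, which proves part 1. Part 2 holds because no edge has weight above $5\Theta/4$. Part 3 follows from Theorem 1 and $2C_0\tau/e\le\Theta/4$. ∎

**Remark (The statement in CLN).** CLN assume that $\mathcal G_{\rm dns}$ is connected and that
$$
\kappa\sim ne^d,\qquad \eta\sim(ne^d)^{-1},\qquad \frac{\tau}{\Theta}\vee\Big(\frac{\log n}{n}\Big)^{1/d}\lesssim e\le1 .
$$
They conclude that $\mathrm{wLAPD}\lesssim\mathrm{bLAPD}$ with probability $1-O(n^{-(d+1)})$. Their parameter values are $\kappa=\Theta C_5ne^d/4$ and $\eta=(2C_5ne^d)^{-1}$, where $C_5$ is proportional to the unspecified constant in a volume upper bound. For any $C_5\ge1/(2c\Theta)$, these values satisfy (3) once $ne^d\gtrsim\log n$. Thus part 2 gives their theorem over the same range of scales. It needs neither their volume growth assumption nor $e\le1$.

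**Remark (Connectivity).** The argument of CLN for $\mathrm{wLAPD}\lesssim\tau/e$ bounds only edges between pure simplices of one manifold. It therefore uses connectivity in the sense of part 3. Parts 2 and 3 together cover both readings of the hypothesis.

**Remark (Constants).** No constant depends on $D$, $\tau$, $e$, or $\Theta$. Like $q$ and $r_0$, the number $B$ is a fixed parameter of the construction; CLN take $B=O(1)$, with default value $25$, in their Section 5.1. Our $C$ and $1/c$ are polynomial in $B$. Appendix C shows that the bound $\mathrm{bLAPD}\gtrsim\Theta$ cannot hold uniformly in $B$, and that removing the restriction on neighbors costs only powers of $\log n$.

## 5. Conclusion

Since the edge weights are distances between subspaces, the LAPD gap reduces to showing that denoising leaves only simplices nearly parallel to one of the manifolds. A slab estimate and a union bound establish this. As in CLN, the manifolds are linear and connectivity is a hypothesis. It would be useful to find conditions under which most pure simplices survive and remain connected, and to extend the argument to curved manifolds.

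## Appendix A. Proof of Theorem 1

Let $w_1,\dots,w_d$ be the edge vectors of $\Delta$ at one vertex. Each has length at most $e/q$ and lies within $2\tau$ of $L_j$. They span a parallelepiped of volume $d!\operatorname{vol}_d(\Delta)$.

Let $u=\sum_i a_iw_i$ be a unit vector. Replacing $w_i$ by $u$ multiplies this volume by $|a_i|$. The new volume is at most the product of the side lengths, so
$$
|a_i|\,d!\,r_0V_0e^d\le(e/q)^{d-1}.
$$
Hence $\operatorname{dist}(u,L_j)\le2\tau\sum_i|a_i|\le\frac2\pi C_0\tau/e$. The angle bound follows from (1) and the inequality $\phi\le\frac\pi2\sin\phi$ on $[0,\pi/2]$.

By (2) and the triangle inequality, every edge inside $S_j$ has weight at most $2C_0\tau/e$. This gives the bound on wLAPD. ∎

## Appendix B. Proof of Theorem 2

Call a $d$-simplex *tilted* if it makes an angle of at least $\Theta/16$ with both $L_1$ and $L_2$. For a simplex $\Delta$ with center $x$, define the slab
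$$
A(\Delta;r,h)=\{y:\ \|y-x\|\le r,\ \operatorname{dist}(y-x,U_\Delta)\le h\}.
$$

**Lemma 4 (Slab estimate).** *If $\Delta$ is tilted, then $\mu\big(A(\Delta;r,h)\big)\le128\,(2r)^{d-1}h/(v\Theta)$.*

**Proof.** Fix $j$. By (1), some unit vector $u\in L_j$ has $\operatorname{dist}(u,U_\Delta)\ge\sin(\Theta/16)\ge\Theta/32$. Each line parallel to $u$ therefore meets the slab in length at most $64h/\Theta$. The slab lies in a ball of radius $r$, so it meets each translate of $L_j$ in $d$-volume at most $64(2r)^{d-1}h/\Theta$.

The tube $T_\tau(\mathcal M_j)$ is covered by the translates $L_j+\xi$ with $\xi\perp L_j$ and $\|\xi\|\le\tau$. Its section by each of them contains $\mathcal M_j+\xi$, and so has $d$-volume at least $v$. By Fubini's theorem, or directly if $\tau=0$, the slab occupies at most a fraction $64(2r)^{d-1}h/(v\Theta)$ of this tube. Summing over $j=1,2$ completes the proof. ∎

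We now fix the constants. Put
$$
R=\frac eq,\qquad \lambda=2(d+1)B^d,\qquad m=\lceil2(d+1)\log_2n\rceil<4(d+1)\log n,\qquad \varepsilon=\frac{2^{2d+5}c}{q^dv}.
$$
Take $C=2(d+1)\lambda$, and take $c\le1/(64(d+1)\lambda)$ small enough that
$$
3\lambda\cdot\varepsilon\,(2B)^d\lambda^{(d+1)^2}\le\tfrac12 . \tag{4}
$$
Then (3) gives $\kappa>\lambda m/2$ and $\lambda m\eta\le\Theta/16$.

### Step 1: Selecting simplices with new centers

Suppose that a survivor $\Delta_0$ makes an angle greater than $\Theta/8$ with both $L_1$ and $L_2$. Since $\kappa>\lambda m/2$, it belongs to a tree in $\mathcal G_S$ with exactly $\lambda m/2$ edges, all of weight at most $\eta$. Traversing each edge twice gives a walk
$$
\Delta_0=\Gamma_0,\ \Gamma_1,\ \dots,\ \Gamma_{\lambda m}
$$
that visits more than $(d+1)mB^d$ distinct simplices. By (2) and $\lambda m\eta\le\Theta/16$, all of them are tilted.

For $i=1,\dots,m$ in turn, let $Y_{i-1}$ be the set of vertices of $\Delta_0,\dots,\Delta_{i-1}$. Let $\Delta_i=\Gamma_{t_i}$ be the first simplex on the walk whose center is outside $Y_{i-1}$. It exists because $|Y_{i-1}|\le(d+1)m$, and each point is the center of at most $B^d$ simplices.

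The set $Y_i$ contains the centers of $\Gamma_0,\dots,\Gamma_{t_i}$, so $0=t_0<t_1<\dots<t_m\le\lambda m$. With $g_i=t_i-t_{i-1}$, we claim that
$$
\Delta_i\subset A_i:=A(\Delta_{i-1};\,2g_iR,\ g_i^2\eta R),\qquad i=1,\dots,m. \tag{5}
$$

To see this, let $x$ be the center of $\Delta_{i-1}$ and let $y$ be a vertex of $\Delta_i$. Consecutive simplices of the walk share a vertex. Hence $y-x=\sum_{k=0}^{g_i}w_k$, where $w_k$ is a difference of two vertices of $\Gamma_{t_{i-1}+k}$. We have $\|w_k\|\le R$, and (1) and (2) give $\operatorname{dist}(w_k,U_{\Delta_{i-1}})\le k\eta R$. Summing over $k$ proves (5).

### Step 2: The union bound

Describe each selected simplex by listing its vertices, center first. A vertex that occurs in no earlier selected simplex is recorded by its *index* in $\{1,\dots,n\}$.

Any other vertex of $\Delta_i$ lies in $Y_{i-1}$. We record its *rank*, by distance from the center of $\Delta_i$, among the points of $Y_{i-1}$ at distance at least $e$ from that center. This rank is at most $B$, because the vertex is an annular neighbor of the center, and passing from $X$ to $Y_{i-1}$ cannot increase its rank.

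Accordingly, define a *code* to consist of integers $0=t_0<t_1<\dots<t_m\le\lambda m$ and lists numbered $0,\dots,m$, subject to these rules:

- Each list has $d+1$ entries, each an index or a rank in $\{1,\dots,B\}$.
- All entries of list $0$, and the first entry of every list, are indices.
- No index occurs twice in the code.

A code is *realized* by the sample if reading its lists in order produces tilted $d$-simplices satisfying (5). By Step 1, it suffices to bound the probability that some code is realized.

Fix a code and condition on the points indexed in lists $0,\dots,i-1$. These points determine the result of reading those lists. If that result does not end in a tilted simplex $\Delta_{i-1}$, the code is not realized. Otherwise $A_i$ is determined, and Lemma 4 and (3) give
$$
\mu(A_i)\le\frac{128\,(4g_iR)^{d-1}g_i^2\eta R}{v\Theta}\le\frac{\varepsilon g_i^{d+1}}n .
$$
The points indexed in list $i$ are still independent with law $\mu$. If list $i$ contains $f_i$ indices, the code is therefore realized with probability at most $\prod_{i=1}^m(\varepsilon g_i^{d+1}/n)^{f_i}$.

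Now sum over all codes with given times. An index has at most $n$ values and a rank has $B$ values, so the sum is at most
$$
n^{d+1}\prod_{i=1}^m\varepsilon g_i^{d+1}\big(\varepsilon g_i^{d+1}+B\big)^d
\le n^{d+1}\prod_{i=1}^m\varepsilon(2B)^dg_i^{(d+1)^2}
\le n^{d+1}\Big(\varepsilon(2B)^d\lambda^{(d+1)^2}\Big)^m .
$$
The first inequality uses $\varepsilon\le1$. The second uses $\prod_ig_i\le\lambda^m$, which follows from $\sum_ig_i\le\lambda m$ and the arithmetic–geometric mean inequality.

Finally, there are $\binom{\lambda m}{m}\le(3\lambda)^m$ choices of times. By (4), the probability that some code is realized is at most $n^{d+1}2^{-m}\le n^{-(d+1)}$. ∎

## Appendix C. The Number of Neighbors

When $B$ is unrestricted, a few sample points can carry enough simplices to survive denoising.

**Proposition 5 (No uniformity in $B$).** *Let $d=1$ and $\tau=0$, and let $\mathcal M_1,\mathcal M_2$ be the segments $[-1,1]$ on the two coordinate axes of $\mathbb R^2$. Take $B=n$, let $S$ consist of all pairs at distance in $[e,2e]$, and use two-sided weights. Suppose that $ne$, $\kappa$, and $1/\eta$ are all of order $\log n$. Then $\mathbb P(\mathrm{bLAPD}\le\delta)\ge n^{-o(1)}$ for every fixed $\delta>0$.*

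**Proof.** Fix a large integer $J$. For $0\le i\le J$ put
$$
p_i=\tfrac32e\big(0,\sin\tfrac{i\pi}{2J}\big),\qquad p_i'=\tfrac32e\big(\cos\tfrac{i\pi}{2J},0\big).
$$
The polygonal path $p_0p_0'p_1p_1'\cdots p_Jp_J'$ has sides of length $(\frac32+O(1/J))e$, and consecutive sides make angles $O(1/J)$. Its first side lies in $\mathcal M_1$ and its last in $\mathcal M_2$. Around each of its $2J+2$ vertices take an interval of $\mathcal M$ of length $\eta e/2$. Choose the first two intervals in $\mathcal M_1$ and the last two in $\mathcal M_2$.

Suppose that each interval contains at least $s=\lceil\sqrt\kappa\,\rceil$ sample points. For large $n$, all segments between sample points in two consecutive intervals belong to $S$. There are at least $\kappa$ of them, and any two with a common endpoint are joined with weight at most $\eta$. Hence they all survive. Choosing one point in each interval gives $\mathrm{bLAPD}=O(1/J+\eta)$, which is at most $\delta$ for large $J$ and $n$.

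Each interval has measure of order $1/n$. Form $(2J+2)s$ disjoint groups of $\lfloor n/((2J+2)s)\rfloor$ sample points, and assign $s$ groups to each interval. The groups hit their intervals independently, each with probability of order $1/s$. All of them do so with probability $\exp(-O(s\log s))$. This is $n^{-o(1)}$, since $s=O(\sqrt{\log n})$. ∎

**Remark.** Theorems 2 and 3 hold with no restriction on neighbors if $C$ and $1/c$ may grow like powers of $\log n$. In Step 1, select the first simplex with any vertex outside $Y_{i-1}$, and call that vertex its center. Put $B'=(d+1)m$. At most $(d+1)m(B')^d$ simplices lie inside $Y_{i-1}$, and every rank is at most $B'$. The proof therefore applies with $B'=O(\log n)$ in place of $B$.
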